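# Semiparametric Concave Bandits with a Curvature-Free Leading Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits on a convex body in $\mathbb R^d$ whose mean reward is an unknown concave score passed through an unknown increasing link. An adversary may change the link in every round, so a hidden common shift inside a logistic or probit link is a special case. We assume rewards in $[0,1]$ and links whose slope lies in $[1/\kappa,1]$ and varies by at most a factor of two over the top $\rho$ of the score range. We propose Localized Gaussian Designs for Semiparametric Concave Bandits (`LG-SCB`). Given a separation oracle and the ratio $\kappa/\rho$, it runs in polynomial time and has expected regret $\tilde{\mathcal O}(d^{3/2}\sqrt T+\kappa^2d^8/\rho)$. The leading term is free of $\kappa$, $\rho$, the shifts, and the range and Lipschitz constant of the score. It has the rate known for adversarial bandit convex optimization with no link, and $T$ in it can be replaced by the total reward of the best action. We also prove an $\Omega(\kappa^2/\rho)$ lower bound for $d\gtrsim\log\kappa$ and $T\gtrsim\kappa^2/\rho^2$. Thus, over this class of links, the additive term has the optimal dependence on $\kappa$ and $\rho$ up to logarithmic factors.

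## 1 Introduction

In a semiparametric generalized linear bandit (SGLB), an action $x$ has mean reward $\mu(\nu_t+x^\top\theta^\star)$, where $\mu$ is a known link and $\nu_t$ is an unobserved adversarial shift. Anonymous (2027) introduced this model. For finitely many arms, they showed that the inverse curvature $\kappa=1/\inf\mu'$ need not enter the leading term of the regret. This matters because, for the logistic link, $\kappa$ is exponential in the range of the natural parameter.

A linear score on a convex set is maximized at the boundary. Many continuous decisions, such as a dose or the weights of a ranking rule, have an interior optimum and an unknown response shape. We therefore consider mean rewards
$$\mathbb E[Y_t\mid \mathcal G_t,X_t=x]=f_t(g(x)),$$
where the score $g$ is any concave function and $f_t$ is an unknown increasing link chosen by an adversary. Taking $f_t(v)=\mu(\nu_t+v)$ gives the hidden-shift model.

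The usual route to a $\kappa$-free bound is to restrict play, once, to a known set on which the score is nearly constant. That route is closed here. The near-optimal set of a concave score is an arbitrary convex body, the optimum may lie in any of its corners, and the score may fall steeply just outside it. Methods for bandit convex optimization do not apply either, because $f_t\circ g$ is not concave. This raises the following question:

*Can the leading term of the regret be made independent of the link for every concave score?*

We show that it can. `LG-SCB` never learns the near-optimal set. It maintains a Gaussian belief about the optimum, and certifies only that the design currently in use lies inside that set. A certified design can be kept for a long time, so $\tilde{\mathcal O}(d^2)$ certificates suffice and their cost grows only polylogarithmically with $T$. Our contributions, under the assumptions of Section 3, are as follows.

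- **A curvature-free leading term for all concave scores.** `LG-SCB` has expected regret $\tilde{\mathcal O}(d^{3/2}\sqrt{\mathrm{OPT}_T}+\kappa^2d^8/\rho)$, where $\mathrm{OPT}_T\le T$ is the expected total reward of the best action (Theorem 1). To our knowledge, no such bound was available for concave scores, even with a known logistic link and no shift.
- **A lower bound for the additive term.** For $d\gtrsim\log\kappa$ and $T\gtrsim\kappa^2/\rho^2$, every policy has regret $\Omega(\kappa^2/\rho)$ on some instance (Theorem 2). If only the slope bounds are assumed, $\kappa$ must appear in the leading term.
- **Consequences.** For the logistic link with natural parameters at most zero, we recover the favorable $1/\sqrt{\kappa^\star}$ factor of logistic bandits (Corollary 1). The leading term $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ is also attainable with no knowledge of $\kappa$ or $\rho$ (Corollary 2), and in dueling bandits with a concave utility (Corollary 3).

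## 2 Related Work

**Semiparametric bandits.** Additive baselines can be removed exactly by randomization (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kirschner & Krause, 2021). Lykouris et al. (2020) study an adversarial common scale with finitely many arms. The closest work is Anonymous (2027), which places the baseline inside the link. We borrow its randomized pairwise test and its idea of holding a design fixed until the accumulated signal is large. Its estimator and its elimination rule rely on a linear score.

**Curvature in generalized linear bandits.** Faury et al. (2020) removed $\kappa$ from the leading term for logistic bandits, and Abeille et al. (2021) obtained the rate $d\sqrt{T/\kappa^\star}$. Warm-up and switching schemes appear in Faury et al. (2022) and Sawarni et al. (2024). Bakhtiari et al. (2026a) treat general classes through a localized eluder dimension. Concave functions on a ball have eluder dimension exponential in $d$.

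**Bandit convex optimization.** Agarwal et al. (2013) proved $\mathrm{poly}(d)\sqrt T$ regret for a fixed convex loss. Online Newton methods reach $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ in the stochastic setting (Lattimore & György, 2023; Fokkema et al., 2024), and Bakhtiari et al. (2026b) reach it in the adversarial setting. See Rajaraman & Han (2026) for lower bounds. These results need the observed mean to be convex. Our Gaussian update belongs to this family, and our surrogate is a variant of the one originating with Bubeck et al. (2017). Lee & Valiant (2016) used Gaussian smoothing and contraction toward the optimum to optimize star-convex functions.

**Continuous dueling bandits.** Yue & Joachims (2009) obtained $T^{3/4}$ regret for concave utilities. Kumagai (2017) obtained $\tilde{\mathcal O}(\sqrt T)$ under smoothness and strong concavity. Saha et al. (2022) give query bounds for smooth objectives and general transfer functions.

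## 3 Problem Setting

**Notation.** Norms of vectors are Euclidean. The action set $\mathcal X\subset\mathbb R^d$ is a convex body inside the unit ball that contains a ball of known radius $r$. It is given by a separation oracle. The notation $\tilde{\mathcal O}$ hides only universal constants and powers of $\log(2dT/r)$.

**Semiparametric concave model.** The score $g:\mathcal X\to\mathbb R$ is fixed, unknown, continuous and concave. Let $x^\star$ be a maximizer, $g^\star=g(x^\star)$ and $\Delta(x)=g^\star-g(x)$.

At the start of round $t$ the adversary chooses a link $f_t$. It may use the whole past, including the learner's earlier random draws. Let $\mathcal G_t$ contain this past and $f_t$. The learner does not see $f_t$. Using fresh randomness, it plays $X_t\in\mathcal X$ and observes $Y_t\in[0,1]$ with conditional mean $f_t(g(X_t))$.

**Assumption 1** (Slopes)**.** *Each $f_t$ is continuously differentiable. On $g(\mathcal X)$ it takes values in $[0,1]$ and satisfies $1/\kappa\le f_t'\le1$.*

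**Assumption 2** (Regularity at the top)**.** *For some $\rho\in(0,1]$, we have $f_t'(v)\le2f_t'(v')$ for all $t$ and all $v,v'\in g(\mathcal X)\cap[g^\star-\rho,g^\star]$.*

The upper bound in Assumption 1 fixes the scale of $g$. A self-concordant link, with $|f_t''|\le R_0f_t'$, satisfies Assumption 2 with $\rho=\min\{1,\ln2/R_0\}$. Thus $\rho=\ln 2$ for the logistic link under any shifts. For the probit link, $R_0$ is the largest absolute natural parameter.

**Regret.** Define
$$\mathbf{Regret}(T)=\sum_{t=1}^T\big[f_t(g^\star)-f_t(g(X_t))\big],\qquad \mathrm{OPT}_T=\mathbb E\sum_{t=1}^Tf_t(g^\star).$$
We write $\mathcal X_\rho=\{x\in\mathcal X:\Delta(x)\le\rho\}$ for the near-optimal set, which is closed and convex.

## 4 Localized Gaussian Designs for Semiparametric Concave Bandits

The algorithm takes one input about the links, a number $\lambda\in[1,T]$ with $\lambda\ge\kappa/\rho$. Let $\iota=\lceil C_0\log(2dT/r)\rceil$ for a large universal constant $C_0$, and set
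$$R=\sqrt{6d\iota},\quad U=\sqrt d\,\iota^3,\quad V=d\iota^6,\quad M=d^2\iota^8,\quad J=8\iota,\quad \sigma_1=\frac1{7\sqrt d\,\iota},\quad\sigma_0=\frac{\sigma_1}{2\iota}.$$

**Beliefs and tilts.** A *belief* is a Gaussian $\mathcal N(m,AA^\top)$, with whitened coordinates $u(x)=A^{-1}(x-m)$. A *draw at scale $\sigma$* is $X=m+\sigma AZ$ with $Z\sim\mathcal N(0,I)$. Let $\mathcal Q$ be the Euclidean space of quadratics
$$Q(u)=\langle b,u\rangle+u^\top Hu-\operatorname{tr}H,\qquad H=H^\top,\qquad \|Q\|^2=\|b\|^2+2\|H\|_F^2 .$$
To *tilt* by $Q$ is to multiply the density of the belief by $e^{Q(u(x))}$ and renormalize:
$$m\leftarrow m+A(I-2H)^{-1}b,\qquad A\leftarrow A(I-2H)^{-1/2}.$$
A draw $Z$ at scale $\sigma$ defines the *surrogate* $k\in\mathcal Q$ with coefficients
$$b=\big(\sigma^{-1}+\sigma(d+1-\|Z\|^2)\big)Z,\qquad H=ZZ^\top-I. \tag{1}$$

---

**Algorithm 1** `LG-SCB`

**Require:** $\mathcal X,r,T,\lambda$

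**for** budgets $B=M,4M,16M,\dots$ (one *epoch* each), while rounds remain:

1. Reset $(m,A)\leftarrow(0,I)$.
2. Repeat the following *phase* until the Step 2 rewards of this epoch sum to at least $B$.
   - **I. Localization.** Run fast updates at the wide scale $\sigma_1$. Select one of the beliefs visited by pairwise tests, and rewind to it.
   - **II. Fixed design.** Sample at the narrow scale $\sigma_0$ until Equation 4 holds, then tilt once.

---

The algorithm *gives up*, and plays a fixed action thereafter, in four cases:

- a draw in a run or in Step 2 has $\|Z\|^2>4d\iota$;
- a Step 2 draw falls outside $\mathcal X$;
- Step 1 discards all candidates;
- an epoch needs more than $M$ phases.

We show that this has negligible probability.

### 4.1 Step 1. Localization by rewinding

Set $N=\lceil(\iota^3\lambda MV)^2\rceil$ and $\eta_1=d/(MV\sqrt N)$.

**Fast run.** Make $N$ successive draws at scale $\sigma_1$, updating the belief after each. If $X\in\mathcal X$, play it, observe $Y$, and tilt by $\eta_1Yk$. Otherwise no round is played. The oracle returns $a\neq0$ with $\langle a,y-X\rangle\le0$ for all $y\in\mathcal X$. With $w=A^\top a/\|A^\top a\|$ and $\beta=1/(2R)$, we *cut* by tilting by $\beta c/10$, where
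$$c(u)=\langle w,\sigma_1Z-u\rangle\big(1+\langle\sigma_1Z+\beta w,u\rangle\big)+\beta. \tag{2}$$

**Pairwise test.** To compare $y$ and $y'$, play one of them uniformly at random in each of $N_{\rm pair}=\lceil\iota^4\lambda^2\rceil$ rounds. The point with the larger total reward wins, with ties broken arbitrarily.

**Selection.** After the run, choose $J$ *candidates* independently and uniformly from the $N$ beliefs used for its draws. Draw $J$ *test points* from each at scale $\sigma_1$, and discard every candidate that has a test point outside $\mathcal X$.

For each remaining candidate, scan its test points and keep the loser of each pairwise test. The last point kept represents the candidate. Then scan the representatives and keep the winner of each test. Reset the belief to the winning candidate.

Progress is measured by the log-density of the belief,
$$\Lambda(x)=-\log|\det A|-\tfrac12\|u(x)\|^2,$$
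on a fixed set $\mathcal S$ of $2d$ *comparators* very close to $x^\star$ (Appendix A).

**Proposition 1** (Localization)**.** *Suppose Assumption 1 holds and $\kappa/\rho\le\lambda\le T$. On an event of probability at least $1-e^{-\iota/4}$, every call to Step 1 that starts with $\Lambda\ge-d\iota/2$ on $\mathcal S$ returns a belief for which $\Lambda$ has decreased by at most $4d/M$ at each comparator, and*
$$\Pr\big(m+\sigma_0AZ\notin\mathcal X_\rho\big)\le e^{-\iota}. \tag{3}$$

The tests show only that most draws at the wide scale are near-optimal. Convexity of $\mathcal X_\rho$ upgrades this to almost all draws at the narrow scale.

### 4.2 Step 2. Fixed-design phases

In the epoch with budget $B$, set
$$\eta_0=\frac{\sqrt{d/B}}V,\qquad\Theta=\frac1{32\eta_0U},\qquad y_0=\frac B{d^2\iota^7}.$$
Keep the belief fixed and play draws at scale $\sigma_0$. Accumulate $S=\sum Yk\in\mathcal Q$ and $y=\sum Y$ over the phase. Stop as soon as
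$$\|S\|\ge\Theta\quad\text{or}\quad y\ge y_0, \tag{4}$$
or when the budget or the horizon is reached. Then tilt by $\eta_0S$.

Each draw takes $\mathcal O(d^3)$ arithmetic operations and one oracle call, and the total number of draws is polynomial in $d$, $T$ and $\iota$.

## 5 Main Results

### 5.1 Regret upper bound for `LG-SCB`

**Theorem 1** (Regret of `LG-SCB`)**.** *Suppose Assumptions 1–2 hold and $\kappa/\rho\le\lambda\le T$. Then*
$$\mathbb E[\mathbf{Regret}(T)]=\tilde{\mathcal O}\big(d^{3/2}\sqrt{\mathrm{OPT}_T}+\kappa\lambda d^8\big).$$
*In particular, for any $T$, the choice $\lambda=\min\{\kappa/\rho,T\}$ gives*
$$\mathbb E[\mathbf{Regret}(T)]=\tilde{\mathcal O}\Big(d^{3/2}\sqrt{\mathrm{OPT}_T}+\frac{\kappa^2d^8}\rho\Big).$$

**Discussion of Theorem 1.** The proof is in Appendix E. The score needs no smoothness, strong concavity or Lipschitz bound. Since $\mathrm{OPT}_T\le T$, the leading term is at most the rate that Bakhtiari et al. (2026b) prove when the mean rewards themselves are concave.

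The theorem does not subsume that of Anonymous (2027), which allows finite action sets and unbounded rewards, and has a better dependence on $d$ for linear scores. Their slope bound is also needed only at the start, while our localization steps are spread over the horizon. We do not claim that the exponents $3/2$ and $8$ are optimal, and the logarithmic factors are large.

**Corollary 1** (Logistic link)**.** *Let $f_t(v)=\mu(\nu_t+v)$ with $\mu$ logistic, and let $\mu'\ge1/\kappa$ at all feasible natural parameters. Then `LG-SCB` has expected regret $\tilde{\mathcal O}(d^{3/2}\sqrt T+\kappa^2d^8)$. If the shifts are deterministic and $\nu_t+g^\star\le0$ for all $t$, the leading term improves to $d^{3/2}\sqrt{T/\kappa^\star}$, where $1/\kappa^\star=\frac1T\sum_t\mu'(\nu_t+g^\star)$.*

*Proof.* Take $\rho=\ln2$, and note that $\mu\le2\mu'$ on $(-\infty,0]$. □

The lower bound of Anonymous (2027) against a $1/\sqrt{\kappa^\star}$ gain uses shifts in both tails of the link, so it is consistent with Corollary 1.

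**Corollary 2** (Unknown $\kappa$ and $\rho$)**.** *Under Assumptions 1–2, the choice $\lambda=\max\{1,T^{1/4}d^{-13/4}\}$ gives expected regret $\tilde{\mathcal O}(d^{3/2}\sqrt T+(\kappa/\rho)^4d^{13})$.*

*Proof.* If $\lambda\ge\kappa/\rho$, then $\kappa\lambda d^8\le\lambda^2d^8=\max\{d^8,d^{3/2}\sqrt T\}$. Otherwise $T<(\kappa/\rho)^4d^{13}$. □

In a dueling bandit, the learner plays a pair $(X_t,X_t')$ and sees a bit $Y_t$ with mean $\phi(g(X_t)-g(X_t'))$, where $\phi(-v)=1-\phi(v)$. The regret is $\sum_t[\phi(\Delta(X_t))+\phi(\Delta(X_t'))-1]$.

**Corollary 3** (Dueling bandits)**.** *Let $\phi$ be unknown and continuously differentiable. On the range of score differences, suppose that $1/\kappa\le\phi'\le1$ and that $\phi'(v)\le2\phi'(v')$ whenever $|v-v'|\le\rho$, where $\rho\le1$. Given $\kappa/\rho$, the expected dueling regret can be made $\tilde{\mathcal O}(d^{3/2}\sqrt T+\kappa^2d^8/\rho)$.*

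*Proof.* Following the sparring scheme of Ailon et al. (2014), run two copies of `LG-SCB` with rewards $Y_t$ and $1-Y_t$. Their draws in round $t$ are conditionally independent, so each copy may regard the other's action as chosen first. The first copy faces the link $\phi(\cdot-g(X_t'))$, in which the opponent's score is a hidden shift. The second copy is symmetric. Their regrets add up to the dueling regret. □

**Proof sketch of Theorem 1.** Write $D_t(x)=f_t'(g(x))\Delta(x)$.

*1. The surrogate measures $D_t$.* At a comparator, $\mathbb E[Yk]\ge\frac12\mathbb E D_t(X)$ up to a negligible error (Lemma C.1). So tilts raise $\Lambda$ in proportion to $D_t$, and $\Lambda$ cannot exceed $3d\iota$ (Lemma B.2). Used alone, this would give regret of order $\kappa d^{3/2}\sqrt T$, since regret can be $\kappa$ times $D_t$.

*2. Localization removes $\kappa$.* On $\mathcal X_\rho$, regret is at most $2D_t$. Proposition 1 keeps Step 2 inside $\mathcal X_\rho$ at almost no cost in $\Lambda$.

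*3. Few certificates are needed.* The norm of the expected signal is at most $U$ times the expected regret. Hence a phase that stops because $\|S\|\ge\Theta$ raises $\Lambda$ by $\tilde\Omega(1/d)$, apart from noise. There are only $\tilde{\mathcal O}(d^2)$ phases per epoch.

*4. Aggregation.* Step 2 costs $\tilde{\mathcal O}(d/\eta_0)=\tilde{\mathcal O}(d^{3/2}\sqrt B)$ per epoch, and each call to Step 1 costs $\tilde{\mathcal O}(\kappa\lambda d^6)$.

### 5.2 A lower bound for the additive term

**Theorem 2** (Lower bound)**.** *Let $\kappa\ge2$, $0<\rho\le1/40$, $d\ge1200\ln\kappa$ and $T\ge(\kappa/(80\rho))^2$. For every policy there is an instance on the unit ball, with a linear score, Bernoulli rewards and a known time-invariant link satisfying Assumptions 1–2, such that*
$$\mathbb E[\mathbf{Regret}(T)]\ge\frac{\kappa^2}{25600\,\rho}.$$

**Discussion of Theorem 2.** The proof is in Appendix G. Taking $T\asymp\kappa^2/\rho^2$ shows that any bound $C_1\sqrt T+C_2$ with $C_1\ll\kappa$ must have $C_2=\Omega(\kappa^2/\rho)$. For $d\asymp\log\kappa$, Theorem 1 matches this up to logarithmic factors. Taking $\rho=\kappa/(80\sqrt T)$ gives regret $\kappa\sqrt T/320$ for every $T\ge4\kappa^2$, so Assumption 2 cannot be dropped. The bound concerns the whole class of links, and a particular link may allow a smaller additive term.

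## 6 Conclusion

For concave scores on a convex body, adversarial links satisfying Assumptions 1–2 cost only an additive term relative to the $d^{3/2}\sqrt T$ rate of bandit convex optimization. That term has the optimal order $\kappa^2/\rho$, up to logarithmic factors and a power of $d$. The optimal powers of $d$ in both terms remain open.

## References

- M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. SIAM J. Optim., 2013.
- N. Ailon, Z. Karnin, T. Joachims. Reducing dueling bandits to cardinal bandits. ICML, 2014.
- Anonymous. Semiparametric generalized linear bandits. Under review at ICLR, 2027.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári. Eluder dimension: localise it! arXiv:2601.09825, 2026a.
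- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026b.
- C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
- L. Faury, M. Abeille, K.-S. Jun, C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. AISTATS, 2022.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- K. Greenewald, A. Tewari, S. Murphy, P. Klasnja. Action centered contextual bandits. NeurIPS, 2017.
- J. Kirschner, A. Krause. Bias-robust Bayesian optimization via dueling bandits. ICML, 2021.
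- A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
- W. Kumagai. Regret analysis for continuous dueling bandit. NeurIPS, 2017.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- J. Lee, P. Valiant. Optimizing star-convex functions. FOCS, 2016.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Bandits with adversarial scaling. ICML, 2020.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.
- A. Saha, T. Koren, Y. Mansour. Dueling convex optimization with general preferences. arXiv:2210.02562, 2022.
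- A. Sawarni, N. Das, S. Barman, G. Sinha. Generalized linear bandits with limited adaptivity. NeurIPS, 2024.
- Y. Yue, T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. ICML, 2009.

# Appendix

## A Notation

Throughout Appendices B–E we assume $\kappa/\rho\le\lambda\le T$. Assumption 1 then gives $\max\Delta\le\kappa\le T$.

The constant $C_0$ is chosen so that three conditions hold:

- $\iota$ exceeds every numerical constant needed below;
- $\log(2d/r^2)\le\iota/3$;
- each of the finitely many polynomials in $d,T,\iota$ that occur is at most $e^{\iota/20}$.

We write $\xi=e^{-\iota/4}$ for the size of negligible errors.

Let $x_c$ be the center of a ball of radius $r$ in $\mathcal X$, and let $s=e^{-\iota/3}$. The comparators are
$$\mathcal S=\{(1-s)x^\star+s(x_c\pm re_i):i\le d\}\subset\mathcal X .$$
By concavity, $\Delta(x)\le sT\le\xi/4$ on $\mathcal S$.

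For $\|u\|\le R$, define the event
$$\mathcal T_u=\big\{\|Z\|^2\le4d\iota,\ |\langle Z,u\rangle|\le\sqrt{12d}\,\iota\big\}.$$
Gaussian tail bounds give $\Pr(\mathcal T_u^c)\le4e^{-\iota}$. On $\mathcal T_u$, both scales satisfy $\sigma|\langle Z,u\rangle|<\frac12$ and $\sigma\|Z\|\le\frac12$.

For a link $f$, put $F=f\circ g$ and $D=f'(g)\Delta$ on $\mathcal X$, and put $F=D=0$ outside $\mathcal X$. We set $Y=0$ when a draw is not played. For a draw $X$, conditionally on the past and the current link, write
$$\bar D=\mathbb E D(X),\qquad\bar\Delta=\mathbb E[\Delta(X)\mathbf 1\{X\in\mathcal X\}],\qquad\bar r=\mathbb E[f(g^\star)-F(X)].$$

## B Gaussian Tilts

**Lemma B.1** (Tilt)**.** *If $\|Q\|\le1/4$, then tilting by $Q$ is well defined and increases $\Lambda(x)$ by at least $Q(u(x))-\|Q\|^2$ for every $x$.*

*Proof.* The increase equals $Q(u(x))-\log\mathbb E e^{Q(Z)}$. The eigenvalues $h$ of $H$ satisfy $|h|\le1/4$, so $-h-\frac12\log(1-2h)\le2h^2$. Hence
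$$\log\mathbb E e^{Q(Z)}=-\operatorname{tr}H-\tfrac12\log\det(I-2H)+\tfrac12b^\top(I-2H)^{-1}b\le2\|H\|_F^2+\|b\|^2.\qquad\square$$

**Lemma B.2** (Containment)**.** *If $\Lambda\ge-d\iota$ on $\mathcal S$, then $\|u(x)\|\le R$ and $\Lambda(x)\le3d\iota$ for all $x\in\mathcal S$.*

*Proof.* Let $P=(AA^\top)^{-1}$ and $G=2d\iota+\log\det P$. The hypothesis says that $\|u(x)\|^2\le G$ on $\mathcal S$. The two comparators with index $i$ differ by $2sre_i$, so $(sr)^2P_{ii}\le G$. By Hadamard's inequality,
$$\log\det P\le d\log\frac{2d}{(sr)^2}+d\log\frac G{2d}\le d\iota+\frac G2 .$$
Thus $G\le6d\iota=R^2$, and $\Lambda(x)\le\frac12\log\det P\le3d\iota$. □

**Lemma B.3** (Cut)**.** *Let $x\in\mathcal S$ and $u=u(x)$ with $\|u\|\le R$. On $\mathcal T_u$, a cut increases $\Lambda(x)$ by at least $1/(80R^2)$.*

*Proof.* Put $p=\sigma_1Z+\beta w$, so that $\|p\|\le1$. Expanding Equation 2 shows that $c\in\mathcal Q$, with
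$$b=\sigma_1\langle w,Z\rangle p-w,\qquad H=-\tfrac12(wp^\top+pw^\top).$$
Indeed, the constant term of $c$ is $\sigma_1\langle w,Z\rangle+\beta=-\operatorname{tr}H$. Hence $\|c\|^2\le\frac94+2\le5$.

Since $x\in\mathcal X$, separation gives $\langle w,\sigma_1Z-u\rangle\ge0$. Also $1+\langle p,u\rangle\ge1-\frac12-\beta R=0$. So $c(u)\ge\beta$, and Lemma B.1 gives an increase of at least $\beta^2/10-5\beta^2/100=1/(80R^2)$. □

## C Analysis of the Surrogate

**Lemma C.1** (One draw)**.** *Fix a belief, a scale $\sigma\in\{\sigma_0,\sigma_1\}$ and a link satisfying Assumption 1. Let $\hat k=k\,\mathbf 1\{\|Z\|^2\le4d\iota\}$. Let $x\in\mathcal S$ and $u=u(x)$ with $\|u\|\le R$. Then:*

*(a) $\|\hat k\|\le d\iota^4$, and $|k(u)|\le d\iota^4$ on $\mathcal T_u$;*

*(b) $\mathbb E[F(X)k(u)\mathbf 1_{\mathcal T_u}]\ge\frac12\bar D-\xi$;*

*(c) $\|\mathbb E[F(X)\hat k]\|\le U\bar r+\xi$.*

*Proof.* (a) When $\|Z\|^2\le4d\iota$, the scalar multiplying $Z$ in Equation 1 has absolute value at most $15\sqrt d\,\iota^2$. Hence $\|b\|\le30d\iota^{5/2}$ and $\sqrt2\|H\|_F\le6d\iota$. On $\mathcal T_u$,
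$$|k(u)|\le15\sqrt{12}\,d\iota^3+\langle Z,u\rangle^2+\|u\|^2+\big|\|Z\|^2-d\big|\le d\iota^4 .$$

(b) Regard $F$ and $g$ as functions of $z$ through $X=m+\sigma Az$. The comparator $x$ corresponds to $v=u/\sigma$. Let $\varphi$ be the standard Gaussian density, and put
$$\psi(z)=\max\{\tfrac12,\,1+\sigma\langle z,u\rangle\},\qquad\omega=\varphi\psi.$$
Fix $\tau\in(0,1)$. If $z$ corresponds to a point of $\mathcal X$, then concavity of $g$ and monotonicity of $f$ give
$$F(z+\tau(v-z))-F(z)\ge f\big(g(z)+\tau(g(v)-g(z))\big)-f(g(z)).$$
For every other $z$ the left side is nonnegative, because $F(z)=0$ and $F\ge0$.

Multiply by $\omega(z)/\tau$, integrate, and let $\tau\downarrow0$. By dominated convergence, the right side tends to
$$\mathbb E\big[\psi(Z)\mathbf 1\{X\in\mathcal X\}f'(g(X))(\Delta(X)-\Delta(x))\big]\ge\tfrac12\bar D-2\Delta(x).$$
Here we used $\psi\ge\frac12$, $f'\le1$ and $\mathbb E\psi(Z)\le2$.

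After a change of variables, the left side equals
$$\int F(z)\,\frac{(1-\tau)^{-d}\,\omega\big(\frac{z-\tau v}{1-\tau}\big)-\omega(z)}{\tau}\,dz .$$
The function $F$ is bounded with compact support, and $\omega$ is locally Lipschitz. So this tends to $-\int F\operatorname{div}(\omega\,(v-z))\,dz=\mathbb E[F(X)\tilde k]$, where
$$\tilde k=\psi(Z)\big(\langle Z,v\rangle+d-\|Z\|^2\big)-\langle\nabla\psi(Z),v-Z\rangle .$$
On $\mathcal T_u$ we have $\psi=1+\sigma\langle Z,u\rangle$ and $\nabla\psi=\sigma u$. There,
$$\tilde k=\big(\sigma^{-1}+\sigma(d+1-\|Z\|^2)\big)\langle Z,u\rangle+\langle Z,u\rangle^2-\|u\|^2+d-\|Z\|^2=k(u).$$
Finally, $\mathbb E\tilde k^2$ is bounded by a polynomial in $d$ and $\iota$. By Cauchy–Schwarz, restricting to $\mathcal T_u$ changes the expectation by at most $\xi/2$. Since $2\Delta(x)\le\xi/2$, part (b) follows.

(c) Let $\ell=f(g^\star)-F(X)\in[0,1]$, so that $\mathbb E\ell=\bar r$. Both coefficients in Equation 1 have mean zero. Hence $\mathbb E[F\hat k]=-\mathbb E[\ell\hat k]$, up to an error of norm at most $\xi/2$.

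Let $(\bar b,\bar H)$ be the coefficients of $\mathbb E[\ell\hat k]$. For a unit vector $e$, split according to whether $|\langle Z,e\rangle|\le\sqrt{2\iota}$. The complement has probability at most $2e^{-\iota}$, so
$$|\langle\bar b,e\rangle|\le15\sqrt d\,\iota^2\sqrt{2\iota}\,\bar r+e^{-\iota/3},\qquad|e^\top\bar He|\le2\iota\,\bar r+e^{-\iota/3}.$$
Using $\|\bar H\|_F\le\sqrt d\,\|\bar H\|_{\rm op}$ gives (c). □

## D Proof of the Localization Guarantee

If the horizon ends during Step 1, we let that call finish with the link $f_T$ repeated. This can only increase the regret.

Call a candidate *clean* if all its test points lie in $\mathcal X$ and have $\Delta\le\rho/2$. Call it *wide* if a draw from it at scale $\sigma_1$ misses $\mathcal X_\rho$ with probability greater than $1/8$. Let $\mathcal E$ be the event that the following five statements hold.

**(E1)** At every draw in a run or in Step 2, $\mathcal T_{u(x)}$ holds for each $x\in\mathcal S$ with $\|u(x)\|\le R$.

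**(E2)** The conclusions of Lemma F.2 hold for these sequences:

- $Yk(u(x))\mathbf 1_{\mathcal T_{u(x)}}\mathbf 1\{\|u(x)\|\le R\}$ for each $x\in\mathcal S$, over each run and over the Step 2 draws of each epoch;
- $Y\hat k$ over each Step 2;
- $\mathbf 1\{X\notin\mathcal X\}$ over each run.

For the first two kinds, Lemma C.1(a) allows $L=d\iota^4$ in Lemma F.2, so that $L\iota^2=V$.

**(E3)** Whenever two tested points have scores differing by at least $\rho/(4J)$, the better one wins.

**(E4)** No wide candidate has all its test points in $\mathcal X_\rho$. If, given the run, a candidate is clean with probability at least $1/2$, then some candidate of that call is clean.

**(E5)** No Step 2 draw from a belief satisfying Equation 3 falls outside $\mathcal X$.

For (E3), the difference between the two totals has increments in $[-1,1]$ with conditional mean at least $\rho/(8J\kappa)\ge1/(64\iota\lambda)$. By Azuma's inequality, a test errs with probability at most $e^{-\iota}$. The two failures in (E4) have probabilities at most $(7/8)^J\le e^{-\iota}$ per candidate and $2^{-J}$ per call.

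There are at most $\iota$ epochs, each with at most $M$ phases. So $\mathcal E^c$ is a union of polynomially many events of probability at most $e^{-\iota/2}$, and $\Pr(\mathcal E^c)\le e^{-\iota/4}$.

**Lemma D.1** (Fast run)**.** *On $\mathcal E$, suppose a run starts with $\Lambda\ge-d\iota/2$ on $\mathcal S$. Then $\Lambda(x)$ never falls more than $4d/M$ below its starting value, for any $x\in\mathcal S$. Moreover, summing over the draws of the run,*
$$\frac1N\sum\bar\Delta\le\frac{8\kappa}{\iota^2\lambda},\qquad\frac1N\sum\Pr(X\notin\mathcal X)\le\frac1{4J}.$$

*Proof.* Let $\Lambda_n$ be the potential after $n$ draws, and let $n_{\rm cut}$ be the number of cuts among them. We show by induction that, for $x\in\mathcal S$,
$$\Lambda_n(x)\ge\Lambda_0(x)+\frac{\eta_1}2\sum_{i\le n}\bar D_i+\frac{n_{\rm cut}}{80R^2}-\frac{4d}M. \tag{5}$$
If this holds before draw $n$, then Lemma B.2 gives $\|u(x)\|\le R$ at all draws up to $n$, and (E1) applies to them. By Lemmas B.1 and B.3,
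$$\Lambda_n(x)\ge\Lambda_0(x)+\eta_1\sum_{i\le n}Y_ik_i(u_i)-N\eta_1^2V^2+\frac{n_{\rm cut}}{80R^2}.$$
By (E2) and Lemma C.1(b), the sum is at least $\frac12\sum\bar D_i-N\xi-2V\sqrt N$. The three error terms satisfy
$$2\eta_1V\sqrt N=\frac{2d}M,\qquad N\eta_1^2V^2\le\frac dM,\qquad\eta_1N\xi\le\frac dM .$$
This proves Equation 5.

At $n=N$, Lemma B.2 gives $\Lambda_N(x)\le3d\iota$. Therefore $\sum\bar D_i\le8d\iota/\eta_1=8\iota MV\sqrt N$ and $n_{\rm cut}\le1920d^2\iota^2$. The first bound follows from $\bar\Delta\le\kappa\bar D$ and $\sqrt N\ge\iota^3\lambda MV$. By (E2), $\sum\Pr(X\notin\mathcal X)\le2n_{\rm cut}+2\iota\le N/(4J)$, which is the second bound. □

*Proof of Proposition 1.* Work on $\mathcal E$. The returned belief is one of those visited in the run, so Lemma D.1 gives the claim about $\Lambda$.

By Lemma D.1 and Markov's inequality, given the run, a candidate fails to be clean with probability at most
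$$J\Big(\frac1{4J}+\frac2\rho\cdot\frac{8\kappa}{\iota^2\lambda}\Big)\le\frac14+\frac{128}\iota\le\frac12 .$$
So by (E4) some candidate is clean, and it is not discarded.

By (E3), each test in a scan loses at most $\rho/(4J)$ in score, so a whole scan loses at most $\rho/4$. The winning representative therefore has $\Delta\le\rho/2+\rho/4$, and every test point of its candidate has $\Delta\le\rho$. By (E4), the selected candidate is not wide.

For this candidate, let
$$C=\{z:\ m+\sigma_1Az\in\mathcal X_\rho\ \text{ and }\ m-\sigma_1Az\in\mathcal X_\rho\}.$$
This set is closed, convex and symmetric, and has Gaussian measure at least $3/4$. If $Z\in2\iota C$, then $m+\sigma_0AZ\in\mathcal X_\rho$. Lemma F.1 gives $\Pr(Z\notin2\iota C)\le3^{-\iota}\le e^{-\iota}$. □

## E Proof of the Regret Upper Bound

**Lemma E.1** (One epoch)**.** *On $\mathcal E$, the algorithm does not give up, and every call to Step 1 starts with $\Lambda\ge-d\iota/2$ on $\mathcal S$. In the epoch with budget $B$, the Step 2 draws satisfy*
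$$\sum\bar r\le28\,d^{3/2}\iota^7\sqrt B+1 .$$

*Proof.* We use induction over the phases of the epoch. Initially $\Lambda\ge-1/2$ on the unit ball. Suppose that the first $j\le M$ phases all start with $\Lambda\ge-d\iota/2$ on $\mathcal S$.

By Proposition 1 and Lemma B.2, each of their Step 2 beliefs satisfies Equation 3 and has $\|u(x)\|\le R$ on $\mathcal S$. By (E1) and (E5), none of their draws causes the algorithm to give up.

*1. Signal and noise within a phase.* On $\mathcal X_\rho$, the mean-value theorem and Assumption 2 give $f(g^\star)-F\le2D$. By Equation 3,
$$\bar r\le2\bar D+e^{-\iota}. \tag{6}$$
Consider a phase with $n$ draws and total reward $y$. Let $\mathcal D$ be the sum of $\bar D$ over its draws, and let $\bar S$ be the sum of the conditional means of $Y\hat k$. Lemma C.1(c) and Equation 6 give
$$\|\bar S\|\le2U\mathcal D+2n\xi. \tag{7}$$
Since $B\ge M$, we have $y_0\ge1$ and $1+y\le3y_0$. Also $\Theta=V\sqrt B/(32d\iota^3)$. So (E2) gives
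$$\|S-\bar S\|\le V\sqrt{1+y}\le V\sqrt{3y_0}\le\Theta/2. \tag{8}$$
In particular $d\iota^4\le\Theta/2$, so the stopping rule gives $\|S\|\le3\Theta/2$. Hence $\|\bar S\|\le2\Theta$ and $\|\eta_0S\|\le1/4$. Using $\eta_0\Theta U=1/32$,
$$\eta_0^2\|S\|^2\le2\eta_0^2V^2(1+y)+4\eta_0^2\Theta\|\bar S\|\le\frac{2d}B(1+y)+\frac{\eta_0}4\mathcal D+n\xi. \tag{9}$$

*2. The potential after $j$ phases.* Let $\mathcal D_{\le j}$ be the sum of $\mathcal D$ over these phases. Their Step 2 rewards total at most $B+1$. Summing Equation 9 and using $j\le M\le B$,
$$\sum\eta_0^2\|S\|^2\le\frac{\eta_0}4\mathcal D_{\le j}+6d+1 .$$
For $x\in\mathcal S$, apply (E1), (E2) and Lemma C.1(b) to the single martingale that spans all these phases:
$$\sum\eta_0S(u(x))\ge\frac{\eta_0}2\mathcal D_{\le j}-\eta_0T\xi-\eta_0V\sqrt{B+2}\ge\frac{\eta_0}2\mathcal D_{\le j}-3d .$$
The calls to Step 1 lower $\Lambda(x)$ by at most $4d$ in total. Lemma B.1 now gives
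$$\Lambda(x)\ge\frac{\eta_0}4\mathcal D_{\le j}-15d\qquad\text{for all }x\in\mathcal S.$$
This is at least $-d\iota/2$, which continues the induction. Since $\Lambda(x)\le3d\iota$ by Lemma B.2, we also obtain
$$\mathcal D_{\le j}\le14d\iota/\eta_0=14\,d^{3/2}\iota^7\sqrt B. \tag{10}$$

*3. The number of phases.* At most $(B+1)/y_0\le2d^2\iota^7$ phases stop because $y\ge y_0$.

If a phase stops because $\|S\|\ge\Theta$, then $\|\bar S\|\ge\Theta/2$ by Equation 8. Since $2n\xi\le\Theta/4$, Equation 7 gives $\mathcal D\ge\Theta/(8U)$. By Equation 10, the number of such phases is at most
$$\frac{14d\iota}{\eta_0}\cdot\frac{8U}\Theta=3584\,d^2\iota^7 .$$
Any other phase ends the epoch. The total is less than $M=d^2\iota^8$, so the cap on phases is never reached. Equations 6 and 10 give the stated bound. □

*Proof of Theorem 1.* We charge each part of the execution an upper bound on its conditional expected regret:

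- a draw in a run is charged $\bar\Delta$, since $f_t'\le1$;
- a draw in Step 2 is charged $\bar r$;
- the pairwise tests of a call are charged $J^4N_{\rm pair}\cdot\frac1N\sum\bar\Delta$, where the sum is over the preceding run.

For the last charge, there are at most $J^2N_{\rm pair}$ test rounds. Each has regret at most the sum of $\Delta$ over the test points that lie in $\mathcal X$. Given the run, that sum has mean $J^2\cdot\frac1N\sum\bar\Delta$.

The expected regret is at most the expected total charge plus $T\Pr(\text{give up})$. The total charge is always bounded by a polynomial in $d,T,\iota$, and the algorithm gives up only on $\mathcal E^c$. So $\mathcal E^c$ contributes at most $1$.

On $\mathcal E$, Lemmas D.1 and E.1 bound the charge of one call to Step 1 by
$$(N+J^4N_{\rm pair})\,\frac{8\kappa}{\iota^2\lambda}=\tilde{\mathcal O}(\kappa\lambda d^6).$$
There are at most $\iota M$ calls, for a total of $\tilde{\mathcal O}(\kappa\lambda d^8)$.

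An epoch with budget $B>M$ starts only after rewards summing to $B/4$ have been observed. Summing over the epochs,
$$\sum\sqrt B\le2\sqrt M+4\Big(\sum_{t\le T}Y_t\Big)^{1/2}.$$
Moreover $\mathbb E\sum_{t\le T}Y_t\le\mathrm{OPT}_T$. By Lemma E.1 and Jensen's inequality, Step 2 contributes $\tilde{\mathcal O}(d^{3/2}\sqrt{\mathrm{OPT}_T}+d^{5/2})$. This proves the first statement.

The second statement follows with $\lambda=\kappa/\rho$ when $\kappa/\rho\le T$. Otherwise the regret is at most $T\le\kappa^2/\rho$. □

## F Technical Lemmas for the Upper Bound

**Lemma F.1** (Borell, 1974)**.** *Let $C$ be a closed symmetric convex set with $\theta=\Pr(Z\in C)>1/2$. For $t\ge1$,*
$$\Pr(Z\notin tC)\le\theta\Big(\frac{1-\theta}\theta\Big)^{(t+1)/2}.$$

We also use the Bernstein inequality of Pinelis (1994). Suppose a martingale in a Hilbert space starts at zero, its increments have norm at most $a$, and their conditional second moments sum to at most $b^2$. Then its norm ever reaches $q$ with probability at most $2\exp(-q^2/(2b^2+2aq/3))$.

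**Lemma F.2** (Martingale bound)**.** *Let $n\le e^{\iota/20}$. Let $(Y_i,W_i)_{i\le n}$ be adapted, with $Y_i\in[0,1]$ and $W_i$ in a Euclidean space with $\|W_i\|\le LY_i$. With probability at least $1-e^{-\iota/2}$, for all $j\le n$,*
$$\sum_{i\le j}\mathbb E_{i-1}Y_i\le2\sum_{i\le j}Y_i+2\iota,\qquad\Big\|\sum_{i\le j}(W_i-\mathbb E_{i-1}W_i)\Big\|\le L\iota^2\Big(1+\sum_{i\le j}Y_i\Big)^{1/2}.$$

*Proof.* Let $v_j=\sum_{i\le j}\mathbb E_{i-1}Y_i$. Since $\mathbb E_{i-1}e^{-Y_i}\le\exp(-\mathbb E_{i-1}Y_i/2)$, the process $\exp(v_j/2-\sum_{i\le j}Y_i)$ is a supermartingale. Ville's inequality gives the first bound with probability at least $1-e^{-\iota}$.

The increments $W_i-\mathbb E_{i-1}W_i$ have norm at most $2L$ and conditional second moment at most $L^2\mathbb E_{i-1}Y_i$. For each integer $1\le h\le n$, stop their sum just before the predictable process $v_j$ exceeds $h$. By Pinelis's inequality, the stopped sum has norm at most $L(\sqrt{2h\iota}+2\iota)$ with probability at least $1-2e^{-\iota}$. Take a union bound over $h$, choose $h=\max\{1,\lceil v_j\rceil\}$, and apply the first bound. □

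## G Proof of the Regret Lower Bound

The construction hides the optimum in one of many disjoint caps, in the spirit of Dong et al. (2019) and Rajaraman et al. (2023).

### G.1 Hard instance construction

Let $\varepsilon=8\rho\le1/5$ and $n=\lceil\kappa^2\rceil$, so that $4\le n\le\kappa^3$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/10$ with probability at most $e^{-d/200}\le\kappa^{-6}$. Hence there are unit vectors $\theta_1,\dots,\theta_n$ with pairwise inner products at most $1/10$.

The caps $C_i=\{x:\|x\|\le1,\ \langle x,\theta_i\rangle>3/4\}$ are disjoint, because $\|\theta_i+\theta_j\|\le\sqrt{2.2}<3/2$ for $i\ne j$.

Instance $i$ has score $g_i(x)=\varepsilon\langle x,\theta_i\rangle$ and Bernoulli rewards. All instances share the link
$$f(v)=\tfrac12+\varepsilon h(v/\varepsilon),\qquad h(z)=\frac z\kappa+2\Big(1-\frac1\kappa\Big)\Big(z-\frac34\Big)_+^2 .$$
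We have $h'\in[1/\kappa,1]$ on $[-1,1]$ and $h'\ge1/2$ on $[7/8,1]$. So Assumptions 1–2 hold with the given $\kappa$ and $\rho$. Every action outside $C_i$ has regret at least $\varepsilon(h(1)-h(3/4))\ge\varepsilon/8$. Also
$$\big|f(g_i(x))-\tfrac12\big|\le\frac\varepsilon\kappa+\frac\varepsilon8\,\mathbf 1\{x\in C_i\}\le\frac18 . \tag{11}$$

### G.2 Proof of Theorem 2

Let $T_0=\lfloor\kappa^2/(100\varepsilon^2)\rfloor$. Then $1\le T_0\le T$ and $T_0\ge\kappa^2/(200\varepsilon^2)$.

Let $\mathbb P_i$ be the law of the first $T_0$ rounds under instance $i$, and let $\mathbb P_0$ be their law when all rewards are fair coins. Let $T_i$ count the plays in $C_i$ during these rounds, so that $\sum_iT_i\le T_0$.

For $|z|\le1/4$ we have $\mathrm{kl}(\frac12,\frac12+z)\le4z^2$. The chain rule and Equation 11 give
$$\frac1n\sum_iD_{\rm KL}(\mathbb P_0\|\mathbb P_i)\le8\varepsilon^2T_0\Big(\frac1{\kappa^2}+\frac1{64n}\Big)\le0.09 .$$
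By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_i\frac{\mathbb E_iT_i}{T_0}\le\frac1n+\sqrt{0.045}<\frac12 .$$
Some instance therefore has expected regret at least
$$\frac\varepsilon8\cdot\frac{T_0}2\ge\frac{\kappa^2}{3200\,\varepsilon}=\frac{\kappa^2}{25600\,\rho}$$
in the first $T_0$ rounds. Later rounds have nonnegative regret, which completes the proof. □
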